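\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mechanism}[theorem]{Mechanism}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{{\bf E}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\epsilon}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\bnu}{{\bm\nu}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\half}{{\textstyle\frac12}}

\begin{document}
\title{Truthful Fair Division without Randomness\\ for Compact Classes of Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study cake cutting when the players' non-atomic measures belong to a
known class that is compact in total variation, such as the densities
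with a given Lipschitz constant, and when cake may be discarded. For
every such class and every number $k\ge3$ of players we construct a
\emph{deterministic} truthful mechanism that gives each player at least
$1/k$ of the cake, and more than $1/k$ unless all the declared measures
coincide. Moreover, the mechanism can be made to approximate, to any
accuracy, the expected utilities of any fair, truthful in expectation
mechanism whose expected shares are continuous in the declarations and
are equal to $1/k$ when the declarations coincide.

We then show that the third player is needed. For two players and a
convex compact class, no mechanism that is always fair, even a randomized
one, is truthful for all attitudes to risk, unless a single set is worth
one half to every measure in the class. One coin toss, used only when the
two declarations are identical, suffices for players who are risk neutral
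or risk averse.
\end{abstract}

\section{Introduction}
A cake is to be divided among $k$ players who value its parts
differently. Each player declares her preferences to a mechanism, which
then hands out the slices. We would like every player to receive at least
$1/k$ of the cake by her own measure, and to have no reason to lie.

The known ways of achieving both goals for general preferences rely on a
lottery, and a player who likes to gamble may still prefer to lie. This
paper asks when the lottery can be removed. For compact classes of
preferences the answer depends on the number of players: it can always be
removed for three or more, and in general it cannot for two.

\subsection{Background}
A division is \emph{fair}, or proportional, if each player values her
slice at $1/k$ or more, and \emph{super-fair} if all these inequalities
are strict. For non-atomic measures, fair divisions exist
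\cite{Steinhaus}. There is even a partition into $k$ slices that every
player values at exactly $1/k$ \cite{Neyman}, and super-fair divisions
exist whenever two of the measures differ \cite{DS}.

Mossel and Tamuz \cite{MT} and Chen, Lai, Parkes and Procaccia \cite{CLPP}
observed that handing out such equal slices in a random order is truthful
in expectation. Mossel and Tamuz also gave a truthful in expectation
mechanism with super-fair expected utilities. They showed that, when all
non-atomic measures may be declared, no deterministic truthful mechanism
is super-fair whenever the declarations differ. Freeman, Witkowski,
Vaughan and Pennock \cite{FWVP} obtained many more truthful rules for
fractional shares from proper scoring rules.

\subsubsection{Truthfulness without lotteries}
Truthfulness in expectation does not protect against players who seek
risk, as noted in \cite{Ianovski,BST}. A deterministic truthful mechanism
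needs no assumption about risk. Chen et al.\ \cite{CLPP} found a fair one
for piecewise uniform densities, using the freedom to discard cake, and
asked about more general preferences. Bei, Huzhang and Suksompong
\cite{BHS} avoided the discarding for two players. Bu, Song and Tao
\cite{BST} found a mechanism for densities that are piecewise constant and
monotone.

Most other results are negative. Deterministic truthful fair division is
impossible by query protocols \cite{BM}, with connected slices \cite{ML},
and if no part may go to a player who does not value it while another does
\cite{ML,BCHTW}. Finally, Bu, Song and Tao \cite{BST} proved it impossible
for two players with piecewise constant densities, even if cake may be
discarded. Their theorem does not cover three or more players.

\subsection{Our Results}
\subsubsection{Three or More Players}
We assume that true and declared measures lie in a known class $\F$ that
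is compact in total variation, and we allow cake to be discarded. The
densities with Lipschitz constant at most $L$ form such a class. So do the
densities of variation at most $V$. For suitable $V$, these include all
step functions with a given bound on the height and on the number of
steps, wherever the steps are placed.

Our main result, Theorem~\ref{thm:main}, is that for every such class and
every $k\ge3$ there is a deterministic truthful mechanism that is always
fair, and is super-fair unless all the declarations coincide. Both
truthfulness and fairness are exact. To our knowledge, no deterministic
truthful fair mechanism was previously known for Lipschitz densities, for
any $k\ge 2$.

The theorem is in fact a general way to remove randomness. Take any fair,
truthful in expectation mechanism whose expected shares are uniformly
close for close declarations, and equal $1/k$ when all declarations agree.
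Our mechanism can be chosen to give every player, at every profile, her
expected utility in that mechanism to within any prescribed $\eps$. Chen,
He, Li and Sun \cite{CHLS} remove randomness from mechanisms with Bayesian
incentives, using independent atomless priors. Here there is no prior, and
truth is a dominant strategy.

\subsubsection{Two Players}
For two players the same construction works on every compact class, except
that a coin is tossed when the two declarations are identical
(Theorem~\ref{thm:coin}). This coin cannot be removed. Let $\F$ be convex
and compact, and suppose that no single set is worth $\half$ to all its
members. Then no mechanism that is fair with probability one is truthful
for all attitudes to risk (Theorem~\ref{thm:two}). In particular, for
Lipschitz densities a deterministic truthful fair mechanism exists for
every $k\ge3$ and not for $k=2$.

Neither Theorem~\ref{thm:two} nor the impossibility theorem of \cite{BST}
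contains the other. Theirs concerns deterministic mechanisms for step
functions. Ours concerns closed classes, and covers randomized mechanisms
and densities that are arbitrarily close to uniform.

\subsubsection{Method and Limitations}
Each player is offered a menu of slices that depends only on the others'
declarations, and receives her favorite. This takes care of incentives,
and the difficulty is to keep the favorites disjoint. A scoring rule
forces each favorite to lie near a predictable position, and discarded
cake provides margins around these positions. The margins vanish when all
the players agree. At that point actual sets must still be handed out, and
a player who likes her set may feign agreement. We deter her by letting
every two players swap shares on terms set by a third. When all the others
agree, her swaps add up to the set that she could obtain by lying.

Several ingredients are known. Transfers based on differences of quadratic
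scores are those of \cite{FWVP}. Using a strictly truthful component to
keep lies small appears in \cite{NST}. Having a third trader set the price
goes back to McAfee \cite{McAfee}, and our swaps use Myerson's threshold
payments \cite{Myerson}. The proof of Theorem~\ref{thm:two} adapts the
budget argument for bilateral trade of \cite{MS,HR}.

Like those of \cite{MT} for non-atomic measures, our results are
existence theorems, and we make no claims about computation. We do not
obtain exact envy-freeness. We also do not decide whether a deterministic
truthful \emph{fair} mechanism exists for $k\ge3$ on the class of all
densities, which is not compact. For \emph{super-fair} mechanisms some
restriction on the class is necessary, by \cite{MT}.

\section{Deterministic Truthful Mechanisms}\label{sec:main}
\subsection{The Existence Theorem}
The cake is $\C=[0,1)$ with its Borel sets, and $\F$ is a nonempty class
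of non-atomic probability measures on $\C$, with the total variation
topology. We write $\mu(y)=\int y\,d\mu$ and $u_+=\max(u,0)$. A
\emph{profile} is an element $\bmu=(\mu_1,\ldots,\mu_k)$ of $\F^k$, and it
is a \emph{tie} if $\mu_1=\cdots=\mu_k$. Replacing $\mu_i$ by $\nu_i$
gives the profile $(\nu_i,\bmu_{-i})$.

A deterministic mechanism assigns to each profile disjoint Borel slices
$C_1(\bmu),\ldots,C_k(\bmu)$, which need not cover $\C$. It is
\emph{truthful} if $\mu_i(C_i(\bmu))\ge\mu_i(C_i(\nu_i,\bmu_{-i}))$ for
all $\bmu$, $i$ and $\nu_i\in\F$. It is \emph{fair} if always
$\mu_i(C_i(\bmu))\ge1/k$, and \emph{super-fair} if, in addition, these
inequalities are strict whenever $\bmu$ is not a tie.

The expected utilities of a randomized mechanism are determined by the
probability $w_i(t)$ that the point $t$ goes to player $i$.

\begin{definition}
A \emph{regular share rule} assigns to each profile Borel functions
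$w_1(\bmu),\ldots,w_k(\bmu):\C\to[0,1]$ with sum at most $1$, so that for
all $\bmu$, $i$ and $\nu_i$:
\begin{enumerate}
\item $\mu_i(w_i(\bmu))\ge\mu_i(w_i(\nu_i,\bmu_{-i}))$ and
$\mu_i(w_i(\bmu))\ge1/k$;
\item $w_i(\bmu)\equiv1/k$ if $\bmu$ is a tie;
\item $\bmu\mapsto w_i(\bmu)$ is continuous in the supremum norm.
\end{enumerate}
\end{definition}

The rule $w_i\equiv1/k$ is regular for every $\F$. For another example,
the super-fair mechanism of \cite{MT} proposes a random partition, adopts
it if every player values her part above $1/k$, and otherwise gives equal
expected shares. Its share rule is regular provided that, for each
$\mu\in\F$, a proposed part has measure exactly $1/k$ with probability
zero.

\begin{theorem}\label{thm:main}
Let $k\ge3$, let $\F$ be compact, let $w$ be a regular share rule and let
$\eps>0$. There is a deterministic, truthful, super-fair mechanism such
that
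\begin{equation}\label{eq:accuracy}
|\nu(C_i(\bmu))-\nu(w_i(\bmu))|\le\eps
\qquad\text{for all }\bmu\in\F^k,\ \nu\in\F\text{ and }i.
\end{equation}
Except at ties, each slice is a finite union of intervals.
\end{theorem}

Taking $w_i\equiv1/k$, we get a mechanism in which envy is at most
$2\eps$, and the discarded cake is worth at most $k\eps$ to anyone.

The rest of this section proves the theorem. We allow any $k\ge2$ until
Proposition~\ref{prop:truth}.

\subsection{Preparing the Cake}
We may assume that the measures in $\F$ have densities. Indeed, let
$\lambda=\sum_{n\ge1}2^{-n}\mu^{(n)}$, where the $\mu^{(n)}$ are dense in
$\F$. Every member of $\F$ is absolutely continuous with respect to
$\lambda$. The map $t\mapsto\lambda([0,t))$ is continuous and monotone,
carries $\lambda$ to Lebesgue measure, and is invertible outside null
sets. We transport $\F$ and $w$ by this map and pull the resulting slices
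back. This preserves values and disjointness, and takes intervals to
intervals. From now on $\F$ is a compact subset of $L^1[0,1)$.

Fix a small $\eta>0$. \emph{The constants in $O(\cdot)$ depend only on
$k$, and $\eta$ is taken small enough in terms of $k$ and $\eps$.} Replace
$w$ by $(1-\eta^{1/20})w+\eta^{1/20}/k$. This rule is still regular,
differs from the original by at most $\eta^{1/20}$, and satisfies
$w_i\ge\eta^{1/20}/k$.

\subsubsection{Scales}
For a signed measure $a$ let
$\|a\|_0^2=\half\eta^2\int_0^1a([0,s))^2\,ds$. This norm is continuous in
total variation, so it induces the given topology on the compact set $\F$.
Let $\osc(r)$ be the supremum of $|w_i(\bmu)(t)-w_i(\bnu)(t)|$ over all
$i$, $t$ and profiles with $\max_j\|\mu_j-\nu_j\|_0\le r$. By uniform
continuity, $\osc(r)\to0$ as $r\to0$.

Choose a positive nondecreasing function $\delta_0$ on $(0,1]$ with
$\delta_0(d)\le d^{10}$ and $\osc(\delta_0(d))\le d^6$, and let
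$\delta(d)=\int_0^d\delta_0$. Then $\delta$ is positive and increasing,
and
\begin{equation}\label{eq:delta}
\delta(d)\le d^{10},\qquad \osc(\delta(d))\le d^6,\qquad
\delta\text{ is $d^{10}$-Lipschitz on }(0,d].
\end{equation}
Choose also $\eta\ge\theta_{-1}>\theta_0>\theta_1>\cdots>0$ so that, for
all $n\ge-1$,
\begin{equation}\label{eq:theta}
\theta_{n+1}\le\theta_n/2,\qquad
\osc(\theta_n)+\theta_n^{1/20}\le\frac{2^{-n}}{8k^2}.
\end{equation}

\subsubsection{The partition used at ties}
We need partitions of the cake that all of $\F$ can hardly tell apart from
fractional shares bounded away from zero. The next lemma supplies them. It
is proved in Appendix~\ref{app:H}.

\begin{lemma}\label{lem:H}
Given positive numbers $\eps_0,\eps_1,\ldots$, there are Borel functions
$H:\C\to[0,1)$ and $K_n:\C\times[0,1)\to\R$, $n\ge0$, with the following
properties. Each $K_n(t,\cdot)$ is a probability density, $K_0\equiv1$,
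and $2^{-n-1}\le K_n\le2^{n+1}$. For every $\mu\in\F$, the law of $H$
under $\mu$ has a density $\phi_\mu$ with
$|\phi_\mu(s)-\mu(K_n(\cdot,s))|\le\eps_n$ for all $s$ and $n$.
\end{lemma}

We apply it with $\eps_n=\delta(\theta_{n+1})^{30}$. In particular
$|\phi_\mu-1|\le\eps_0\le\eta/4$. Define a second norm by
\[
\|a\|^2=\|a\|_0^2+\int_0^1a(H<s)^2\,ds .
\]
For $\mu,\nu\in\F$ we have $\|\mu-\nu\|\le\eta$. The function
$s\mapsto(\mu-\nu)(H<s)$ is $\half$-Lipschitz and vanishes at $0$ and $1$.
If its absolute value reaches $h$, the integral of its square is therefore
at least $4h^3/3$. Thus
\begin{equation}\label{eq:holder}
|(\mu-\nu)(H<s)|\le\|\mu-\nu\|^{2/3}\qquad\text{for all }s.
\end{equation}

For $\nu\in\F$, cut $[0,1)$ into consecutive intervals
$I_1(\nu),\ldots,I_k(\nu)$ so that each of the sets
\[
X_i(\nu)=H^{-1}(I_i(\nu))
\]
has $\nu$-measure $1/k$. Each $I_i(\nu)$ has length at least $1/(2k)$. By
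\eqref{eq:holder}, $\mu(X_i(\nu))=1/k+O(\|\mu-\nu\|^{2/3})$, and the
endpoints of $I_i(\mu)$ and $I_i(\nu)$ differ by at most
$2\|\mu-\nu\|^{2/3}$.

For a profile $\bnu$ let $d_{ij}(\bnu)=\|\nu_i-\nu_j\|$, and let
$d(\bnu)=\max_{i,j}d_{ij}(\bnu)\le\eta$ be its \emph{diameter}. The
diameter is zero exactly at ties.

Put $K_{-1}=0$. For $d>0$ define a kernel $L_d$ by $L_{\theta_n}=K_n$, by
linear interpolation in $d$ between these points, and by $L_d=0$ for
$d\ge\theta_{-1}$. Write $L_d(I)$ for the function
$t\mapsto\int_IL_d(t,s)\,ds$.

\begin{lemma}\label{lem:L}
Let $0<d,d'\le\eta$, let $\mu,\nu\in\F$, and let $I$ be an interval.
\begin{enumerate}
\item[(a)] $0\le L_d\le d^{-1/20}$ and
$|L_d(I)-L_{d'}(I)|\le2|d-d'|/\min(d,d')$.
\item[(b)] $\mu\big(L_d(I_i(\nu))-L_d(I_j(\nu))\big)
=\mu(X_i(\nu))-\mu(X_j(\nu))+O(\delta(d)^{30})$.
\item[(c)] If $d(\bnu)=d$, then
$w_i(\bnu)-\frac1k\sum_{j\ne i}L_d(I_j(\nu_i))\ge d^{1/20}/k$.
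\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $d\in[\theta_{n+1},\theta_n]$ we have
$L_d\le2^{n+2}\le\theta_n^{-1/20}$ by \eqref{eq:theta}. On this range the
slope of $L_d(I)$ in $d$ is at most $2/\theta_n\le2/d$ in absolute value.

(b) If $d\in[\theta_{n+1},\theta_n]$ with $n\ge0$, Lemma~\ref{lem:H} gives
an error of $O(\eps_n)$, and $\eps_n\le\delta(d)^{30}$. If $d>\theta_0$,
then $L_d$ is a constant in $[0,1]$. The lengths of the $I_i(\nu)$ and the
numbers $\mu(X_i(\nu))$ are all $1/k+O(\eps_0)$. So both differences are
$O(\eps_0)$, and $\eps_0\le\delta(d)^{30}$.

(c) If $d\ge\theta_{-1}$, use $L_d=0$ and $w_i\ge\eta^{1/20}/k$. Otherwise
let $d\in[\theta_{n+1},\theta_n]$. Comparing $\bnu$ with the tie
$(\nu_i,\ldots,\nu_i)$ gives $w_i(\bnu)\ge1/k-\osc(\theta_n)$. Each of
$K_n$ and $K_{n+1}$ gives the complement of $I_i(\nu_i)$ mass at most
$1-2^{-n-2}/(2k)$. So the left side is at least
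$2^{-n}/(8k^2)-\osc(\theta_n)\ge\theta_n^{1/20}\ge d^{1/20}$.
\end{proof}

\subsection{Fractional Shares}
Throughout this subsection $\bnu$ is a profile of diameter $d>0$. We
modify $w$ by two kinds of transfers.

\subsubsection{Scores}
We can write $\|a\|^2=\int a(E)^2\,d\pi(E)$, where $\pi$ is a measure of
mass at most $2$ on the family of sets $[0,s)$ and $\{H<s\}$. The
quadratic score of $\nu$ is the function
\[
b_\nu(t)=-\int({\bf 1}_E(t)-\nu(E))^2\,d\pi(E).
\]
Expanding the square, and using Cauchy--Schwarz for the second claim,
\[
\mu(b_\nu-b_{\nu'})=\|\mu-\nu'\|^2-\|\mu-\nu\|^2,\qquad
|b_\nu-b_{\nu'}|\le3\|\nu-\nu'\|.
\]
For $i\ne j$, writing $d_{ij}=d_{ij}(\bnu)$, define
\[
z_{ij}(\bnu)=(1+2d_{ij}^2)(b_{\nu_i}-b_{\nu_j})-d_{ij}^4 .
\]
Then $z_{ij}=O(d)$ and $z_{ij}+z_{ji}=-2d_{ij}^4$, so these transfers
leave some cake unused. They also penalize lies. If $\mu\in\F$,
$D=\|\mu-\nu_j\|$ and $e=\|\mu-\nu_i\|$, then
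\begin{equation}\label{eq:score}
\mu(z_{ij}(\bnu))=D^2+D^4-(D^2-d_{ij}^2)^2-(1+2d_{ij}^2)e^2
\le D^2+D^4-e^2,
\end{equation}
with equality when $\nu_i=\mu$.

\subsubsection{Swaps}
If $k\ge3$, fix for each unordered pair $\{i,j\}$ a \emph{referee}
$\ell\notin\{i,j\}$. Roughly, a swap exchanges $i$'s share of
$X_j(\nu_\ell)$ for $j$'s share of $X_i(\nu_\ell)$. The share that $i$
gives up, and her declared gain from the swap, are
\[
y_{ij}(\bnu)=\tfrac1kL_d(I_j(\nu_\ell)),\qquad
u_{ij}(\bnu)=\tfrac1k\big(\nu_i(X_i(\nu_\ell))-\nu_i(X_j(\nu_\ell))\big).
\]
The second formula is also used at ties. If $k=2$, set $y_{ij}=u_{ij}=0$
for $i\ne j$. In either case $u_{ij}=O(d^{2/3})$, and \emph{$u_{ji}$ does
not depend on $\nu_i$}.

A player may carry out any fraction $q$ of a swap, for a price paid as a
uniform share of the whole cake. Let $\psi(u)=u$ for $u\le0$ and
$\psi(u)=u^9$ for $u\ge0$. Define
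\[
P(q;v,\omega)=\int_0^q\psi^{-1}(\omega s-\psi(v))\,ds,\qquad
G(u,v)=\big(u-\psi^{-1}(-\psi(v))\big)_+,
\]
and let $Q(u,v,\omega)$ be the point of $[0,1]$ nearest to
$(\psi(u)+\psi(v))/\omega$. Note that $Q$ is symmetric in $u$ and $v$,
that $G\ge0$, and that $G(u,0)=u_+$.

\begin{lemma}\label{lem:price}
Let $|u|,|v|\le1/100$, let $0<\omega,\omega'\le1/100$ and let
$q\in[0,1]$.
\begin{enumerate}
\item[(a)] $-|v|^9\le P(q;v,\omega)\le(\omega+|v|)^{1/9}$.
\item[(b)] The function $q\mapsto qu-P(q;v,\omega)$ is maximized at
$Q=Q(u,v,\omega)$. The maximum lies between $G(u,v)-2\omega^{1/9}$ and
$G(u,v)$, and the value at $q$ falls short of it by at least
$\omega(q-Q)^2/2$.
\item[(c)] $|Q(u,v,\omega)-Q(u,v,\omega')|\le|\ln(\omega/\omega')|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by bounding the integrand. In (b), the derivative
$u-\psi^{-1}(\omega q-\psi(v))$ has the sign of
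$\psi(u)+\psi(v)-\omega q$. It decreases at rate at least $\omega$, since
$\psi^{-1}$ has slope at least $1$ on $(-\infty,1/50]$. The maximum equals
$\int_0^1(u-\psi^{-1}(\omega s-\psi(v)))_+\,ds$, and
$0\le\psi^{-1}(x+h)-\psi^{-1}(x)\le2h^{1/9}$ for $0\le h\le1$. Part (c)
holds because $x\mapsto\min(1,e^x)$ is $1$-Lipschitz.
\end{proof}

Let $\omega(d)=\delta(d)^{27}$. For a vector $q=(q_j)_{j\ne i}$ of numbers
in $[0,1]$, player $i$'s total payment is
\[
p_i(\bnu,q)=\sum_{j\ne i}P(q_j;u_{ji}(\bnu),\omega(d)).
\]
Define
\[
y_{ii}(\bnu)=w_i(\bnu)+\sum_{j\ne i}\big(z_{ij}(\bnu)-y_{ij}(\bnu)\big).
\]
Player $i$'s share is the function
\begin{align}
x_i(\bnu,q)&=y_{ii}-p_i+\sum_{j\ne i}\big((1-q_j)y_{ij}+q_jy_{ji}\big)
\label{eq:share1}\\
&=w_i-p_i+\sum_{j\ne i}\big(z_{ij}+q_j(y_{ji}-y_{ij})\big).
\label{eq:share2}
\end{align}

\begin{lemma}\label{lem:slots}
All the functions $y_{ij}$, including those with $i=j$, are nonnegative,
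and their sum is at most $1-2d^4$. Furthermore
$-O(d^6)\le p_i\le O(d^{2/27})$ and $p_i\le y_{ii}$.
\end{lemma}
\begin{proof}
The sum is $\sum_iw_i+\sum_{i\ne j}z_{ij}\le1-2d^4$. The bounds on $p_i$
follow from Lemma~\ref{lem:price}(a). For $k\ge3$ and $j\ne i$, replacing
the referee's measure by $\nu_i$ changes $y_{ij}$ by
$O(d^{2/3-1/20})$, by Lemma~\ref{lem:L}(a). So Lemma~\ref{lem:L}(c) gives
$y_{ii}\ge d^{1/20}/k-O(d^{1/2})\ge d^{1/20}/(2k)$. For $k=2$ the same
bound follows from $w_i\ge\eta^{1/20}/k$. Since $2/27>1/20$, we get
$p_i\le y_{ii}$.
\end{proof}

\subsection{From Shares to Slices}
We realize a share by cutting the cake into short blocks and taking the
right proportion of each. The blocks must become shorter as the diameter
decreases. Different players will use slightly different diameters, so the
blocks are refined gradually.

For $m\ge1$, divide $[2^{-m-1},2^{-m}]$ into $R_m=2^{6m}$ closed intervals
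of equal length. We call them \emph{stages} and label them
$(m,0),\ldots,(m,R_m-1)$ from left to right. A stage that contains $d$ has
length at least $d^7/2$.

Let $N_1,N_2,\ldots$ be positive integers such that $N_mR_m$ divides
$N_{m+1}$. Cut the cake into $N_m$ equal intervals, the \emph{$m$-cells}.
Cut each $m$-cell into $R_m$ equal intervals, the \emph{$m$-blocks}, and
number them $0,\ldots,R_m-1$ within the cell. The \emph{blocks of stage
$(m,r)$} are the $m$-blocks numbered below $r$, together with all the
$(m+1)$-blocks that lie inside $m$-blocks numbered above $r$. The
$m$-blocks numbered $r$ are left idle. Thus the blocks of the stage fill a
fraction $\kappa=1-1/R_m$ of each $m$-cell, and $\kappa=1-O(d^6)$ for
every $d$ in the stage.

\begin{lemma}\label{lem:blocks}
\begin{enumerate}
\item[(a)] If two stages are equal or share an endpoint, then a block of
one and a block of the other are equal or disjoint.
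\item[(b)] The $N_m$ can be chosen so that the following holds. Let
$\sigma$ be a stage containing $d(\bnu)$, and let $S$ be a Borel subset of
the union of its blocks. Suppose that for each of these blocks $J$ the
length of $S\cap J$ is $\kappa^{-1}\int_Jx_i(\bnu,q)$. Then
$|\mu(S)-\mu(x_i(\bnu,q))|\le\delta(d(\bnu))^{30}$ for all $\mu\in\F$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The stages $(m,r)$ and $(m,r+1)$ differ only on the $m$-blocks
numbered $r$ and $r+1$, and each of those is idle in one of the two. The
remaining case is that of $(m,0)$ and $(m+1,R_{m+1}-1)$, and both of these
use only $(m+1)$-blocks. Part (b) is proved in Appendix~\ref{app:blocks}.
\end{proof}

We now define a slice $S_i(\bnu,\sigma,q)$, for a stage $\sigma$
containing $d=d(\bnu)$. Take a block $J$ of $\sigma$ and identify it
affinely with $[0,1)$. Let $Y_{ab}$ be $\kappa^{-1}$ times the average of
$y_{ab}(\bnu)$ over $J$, and let $\gamma=d^4/(2k^2)$. Order the $k^2$
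pairs $(a,b)$ lexicographically, and let $A_{ab}$ be the sum of
$Y_{a'b'}+2\gamma$ over the pairs $(a',b')$ that precede $(a,b)$. Within
$J$, the slice consists of the intervals
\begin{equation}\label{eq:layout}
\begin{aligned}
&[A_{ii},\ A_{ii}+Y_{ii}-\kappa^{-1}p_i(\bnu,q)),\\
&[A_{ij},\ A_{ij}+(1-q_j)Y_{ij})&&\text{for }j\ne i,\\
&[A_{ji}+\gamma+(1-q_j)Y_{ji},\ A_{ji}+\gamma+Y_{ji})&&\text{for }j\ne i.
\end{aligned}
\end{equation}
By Lemma~\ref{lem:slots},
$\sum_{a,b}(Y_{ab}+2\gamma)\le(1-2d^4)/\kappa+d^4<1$ and
$-\gamma\le\kappa^{-1}p_i\le Y_{ii}$. So these intervals are well defined,
are disjoint, and fit in $J$. By \eqref{eq:share1}, the slice satisfies
the hypothesis of Lemma~\ref{lem:blocks}(b).

\subsection{The Mechanism}
Given the others' declarations $\bmu_{-i}$, an \emph{option} of player $i$
is a triple $(\nu_i,\sigma,q)$. Here $\nu_i\in\F$ is any measure for which
$\bnu=(\nu_i,\bmu_{-i})$ is not a tie, $\sigma$ is a stage containing
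$d(\bnu)$, and $q\in[0,1]^{k-1}$. Her \emph{menu} is the set of the slices
$S_i(\bnu,\sigma,q)$ for all her options. It depends only on $\bmu_{-i}$.

\begin{mechanism}\label{mech:main}
Let the declared profile be $\bmu$. If it is a tie $(\mu,\ldots,\mu)$,
give $X_i(\mu)$ to player $i$. Otherwise give each player $i$ a slice of
largest $\mu_i$-measure in her menu, chosen by any fixed rule.
\end{mechanism}

We have to show that best slices exist and are disjoint. For a profile
$\bmu$ define
\[
W_i=\mu_i(w_i(\bmu))+\sum_{j\ne i}\Big(d_{ij}(\bmu)^2+d_{ij}(\bmu)^4
+G\big(u_{ij}(\bmu),u_{ji}(\bmu)\big)\Big).
\]
If $d=d(\bmu)>0$, let
$q^*_{ij}=Q(u_{ij}(\bmu),u_{ji}(\bmu),\omega(d))$. Note that
$q^*_{ij}=q^*_{ji}$.

\begin{proposition}\label{prop:best}
Let $\bmu$ be a profile of diameter $d$.
\begin{enumerate}
\item[(a)] If $d=0$, every slice in player $i$'s menu has $\mu_i$-measure
less than $1/k$.
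\item[(b)] If $d>0$, player $i$ has a best option, and it is worth at
least $W_i-O(d^{30})$ to her. Every best option $(\nu_i,\sigma,q)$
satisfies $\|\nu_i-\mu_i\|\le\delta(d)$ and $q_j=q^*_{ij}+O(d^{10})$ for
all $j\neq i$.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider an option $(\nu_i,\sigma,q)$. Let $\bnu=(\nu_i,\bmu_{-i})$,
$d'=d(\bnu)$ and $e=\|\nu_i-\mu_i\|$, so that $|d'-d|\le e$. Neither $j$
nor the referee of $\{i,j\}$ is player $i$, so they have the same measures
in $\bnu$ and in $\bmu$. By \eqref{eq:share2} and Lemmas~\ref{lem:L}(b)
and~\ref{lem:blocks}(b), the $\mu_i$-measure of the slice is
\begin{multline}\label{eq:value}
\mu_i(w_i(\bnu))+\sum_{j\ne i}\mu_i(z_{ij}(\bnu))\\
+\sum_{j\ne i}\Big(q_ju_{ij}(\bmu)-P\big(q_j;u_{ji}(\bmu),\omega(d')\big)\Big)
+O(\delta(d')^{30}).
\end{multline}
By the truthfulness of $w$, \eqref{eq:score} and
Lemma~\ref{lem:price}(b), this is at most
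\begin{equation}\label{eq:upper}
W_i-e^2+O(\delta(d')^{30}).
\end{equation}
At a tie $W_i=1/k$ and $d'=e>0$, so this bound is
$1/k-e^2+O(e^{300})<1/k$. This proves (a).

Now let $d>0$ and write $\delta=\delta(d)$. Consider the option with
$\nu_i=\mu_i$, with $q_j=q^*_{ij}$, and with any stage containing $d$. By
\eqref{eq:value} and Lemma~\ref{lem:price}(b) it is worth at least
$W_i-O(\delta^3)$, and $\delta^3\le d^{30}$. Take any option that is at
least as good. By \eqref{eq:delta} we have $\delta(d')\le\delta+e$, so
\eqref{eq:upper} gives $e^2=O(\delta^3+e^{30})$. Since $e\le\eta$, it
follows that $e^2=O(\delta^3)$, and so $e\le\delta$.

In looking for a best option we may therefore restrict to
$d'\in[d/2,2d]$, a range that meets finitely many stages. For each stage,
the remaining pairs $(\nu_i,q)$ form a compact set. The endpoints in
\eqref{eq:layout}, and hence the value of the slice, are continuous on
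that set. So a best option exists.

Let $(\nu_i,\sigma,q)$ be a best option, and let
$\tilde q_j=Q(u_{ij}(\bmu),u_{ji}(\bmu),\omega(d'))$. Compare it with the
option $(\nu_i,\sigma,\tilde q)$. By \eqref{eq:value} and
Lemma~\ref{lem:price}(b),
\[
\half\,\delta(d')^{27}\sum_{j\ne i}(q_j-\tilde q_j)^2=O(\delta(d')^{30}),
\]
so $q_j-\tilde q_j=O(d^{15})$. Since $|d'-d|\le\delta$, \eqref{eq:delta}
gives $|\delta(d')-\delta|\le(2d)^{10}\delta$. Hence
$\omega(d')/\omega(d)=1+O(d^{10})$, and Lemma~\ref{lem:price}(c) gives
$\tilde q_j-q^*_{ij}=O(d^{10})$.
\end{proof}

\begin{proposition}\label{prop:disjoint}
The slices given by Mechanism~\ref{mech:main} are disjoint.
\end{proposition}
\begin{proof}
This is clear at ties, so let $d=d(\bmu)>0$. By
Proposition~\ref{prop:best}, each player's option uses a diameter within
$d^{10}$ of $d$. Every stage that meets $[d/2,2d]$ is longer than
$2d^{10}$. So the stages of any two players are equal or share an
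endpoint. By Lemma~\ref{lem:blocks}(a), it suffices to consider a block
$J$ that both of them use.

Define \emph{reference intervals} in $J$ for all the players by taking the
closed intervals with the endpoints in \eqref{eq:layout}, computed from
the profile $\bmu$, with $\kappa$ replaced by $1$, with $p_i$ replaced by
$0$, and with $q_j=q^*_{ij}$ for player $i$. Since $q^*_{ij}=q^*_{ji}$,
any two reference intervals are at distance at least $d^4/(2k^2)$.

Let player $i$'s option be $(\nu_i,\sigma,q)$, and let
$\bnu=(\nu_i,\bmu_{-i})$. We compare the functions computed from $\bnu$
with those computed from $\bmu$, using
$\|\nu_i-\mu_i\|\le\delta(d)\le d^{10}$. Each $w_a$ changes by at most
$d^6$, by \eqref{eq:delta}. Each $z_{ab}$ changes by $O(d^{10})$. By
Lemma~\ref{lem:L}(a), each $y_{ab}$ with $a\ne b$ changes by
$O(d^9+d^{20/3-1/20})$. So all the $y_{ab}$ change by $O(d^6)$, uniformly
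on the cake.

Also $\kappa=1-O(d^6)$, the gap $\gamma$ changes by $O(d^{13})$,
$q_j=q^*_{ij}+O(d^{10})$, and $p_i\ge-O(d^6)$. Hence each of her actual
intervals in $J$ is contained in the $O(d^6)$-neighborhood of the
corresponding reference interval. For small $\eta$ these neighborhoods are
disjoint.
\end{proof}

\begin{proposition}\label{prop:fair}
Mechanism~\ref{mech:main} is super-fair and satisfies
\eqref{eq:accuracy}.
\end{proposition}
\begin{proof}
At a tie each player gets exactly $1/k$. Otherwise, for each $i$ some $j$
has $d_{ij}(\bmu)\ge d/2$. So $W_i\ge1/k+d^2/4$, and by
Proposition~\ref{prop:best} player $i$ gets at least $1/k+d^2/5$.

Let $\nu\in\F$. At a tie, $\nu(X_i(\mu))=1/k+O(\eta^{2/3})$. Otherwise,
evaluate \eqref{eq:share2} at player $i$'s option. We have
$z_{ij}=O(\eta)$ and $p_i=O(\eta^{2/27})$, and Lemma~\ref{lem:L}(b) gives
$\nu(y_{ji}-y_{ij})=O(\eta^{2/3})$. The function $w_i$ is within $\eta^6$
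of $w_i(\bmu)$. Adding the error from Lemma~\ref{lem:blocks}(b) and the
initial change of $w$, we find that the left side of \eqref{eq:accuracy}
is $O(\eta^{1/20})$. This is at most $\eps$ for small $\eta$.
\end{proof}

\begin{proposition}\label{prop:truth}
If $k\ge3$, then Mechanism~\ref{mech:main} is truthful.
\end{proposition}
\begin{proof}
Let player $i$ have measure $\mu_i$, and let the others declare
$\bmu_{-i}$. A lie that does not produce a tie gives her a slice from her
menu. By Proposition~\ref{prop:best}, this is no better than what the
truth gives her, whether or not $\bmu$ is a tie.

The only other possibility is that all the others declare the same measure
$\mu\ne\mu_i$, and that she declares $\mu$ too. She then receives
$X_i(\mu)$. In the profile $\bmu$, every pair $\{i,j\}$ has a referee with
measure $\mu$, and so $u_{ji}(\bmu)=0$. Since the sets $X_j(\mu)$
partition the cake,
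\[
\mu_i(X_i(\mu))=\frac1k+\sum_{j\ne i}u_{ij}(\bmu)
\le\frac1k+\sum_{j\ne i}G\big(u_{ij}(\bmu),0\big)\le W_i-d^2,
\]
where $d=d(\bmu)$. The truth gives her at least $W_i-O(d^{30})$, which is
larger.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

The exception for ties in the last sentence of the theorem is needed. Let
$\F$ be the densities with Lipschitz constant at most $L>0$. Suppose that
a truthful super-fair mechanism gives player $1$ a finite union of
intervals $C$ when everyone declares Lebesgue measure. Then $C$ has length
$1/k$. Let her true density be $1+a\in\F$ instead, where $a$ is not
identically zero, $a\ge0$ on $C$, and $a\le0$ elsewhere. If she tells the
truth, the others must each get length more than $1/k$, so her slice has
length less than $1/k$. She therefore values it below $C$, and gains by
lying. This is a variant of the argument in \cite{MT}.

\section{Two Players}
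A randomized mechanism assigns to each profile a random pair of disjoint
Borel sets $(C_1,C_2)$, such that $\mu(C_i)$ is a random variable for
every $\mu\in\F$. It is \emph{fair} if each player gets at least $\half$,
by her declared measure, with probability one. For a nondecreasing
function $\Phi$, it is \emph{truthful for $\Phi$} if declaring $\mu_i$
always maximizes $\E\,\Phi(\mu_i(C_i))$. A deterministic truthful
mechanism is truthful for every $\Phi$.

\subsection{One coin toss suffices}
\begin{mechanism}\label{mech:coin}
If the two declarations differ, use Mechanism~\ref{mech:main}. If both are
$\mu$, toss a fair coin to decide which player gets $X_1(\mu)$ and which
gets $X_2(\mu)$.
\end{mechanism}

\begin{theorem}\label{thm:coin}
Let $k=2$, let $\F$ be compact, let $w$ be a regular share rule and let
$\eps>0$. Every outcome of Mechanism~\ref{mech:coin} is fair, is
super-fair unless the profile is a tie, and satisfies
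\eqref{eq:accuracy}. The mechanism is truthful for every concave
nondecreasing $\Phi$.
\end{theorem}
\begin{proof}
Propositions~\ref{prop:best}, \ref{prop:disjoint} and \ref{prop:fair} hold
for $k=2$, and the coin does not affect their proofs. A truthful player
gets a non-random value of at least $\half$. A lie that avoids a tie gives
her a slice from her menu, which is no better. A lie that produces a tie
gives her a random value with mean $\half$, and by Jensen's inequality her
expected utility is then at most $\Phi(\half)$.
\end{proof}

\subsection{The coin cannot be removed}
The next theorem needs only the single convex utility function
$\Phi(v)=\max(v,\half)$. It describes a player who cares only about how
far she exceeds her fair share.

\begin{theorem}\label{thm:two}
Let $k=2$, and let $\F$ be convex, closed and separable in total
variation. The following are equivalent.
\begin{enumerate}
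\item Some Borel set $A$ has $\mu(A)=\half$ for all $\mu\in\F$.
\item There is a deterministic, truthful, fair mechanism.
\item There is a randomized fair mechanism that is truthful for
$\Phi(v)=\max(v,\half)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Giving out $A$ and its complement shows that (1) implies (2), and clearly
(2) implies (3). Assume that (3) holds and (1) fails. Let
\[
U_1(\mu,\nu)=\E\,\mu(C_1(\mu,\nu))-\half,\qquad
U_2(\mu,\nu)=\E\,\nu(C_2(\mu,\nu))-\half,
\]
and let $T=U_1+U_2$. By fairness, $U_i\ge0$, and a truthful player's
expected utility is $U_i+\half$. So truthfulness for $\Phi$ gives
\begin{equation}\label{eq:ic}
\begin{aligned}
U_1(\mu,\nu)&\ge\E\big(\mu(C_1(\mu',\nu))-\half\big)_+\\
&\ge U_1(\mu',\nu)+\E\,(\mu-\mu')(C_1(\mu',\nu))
\end{aligned}
\end{equation}
for all $\mu'\in\F$, and likewise for player $2$. Since $C_1$ and $C_2$
are disjoint, each of $\mu$ and $\nu$ gives them total measure at most
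$1$. Hence
\begin{equation}\label{eq:budget}
\E\,(\mu-\nu)(C_1(\mu,\nu))\ge T(\mu,\nu),\qquad
\E\,(\nu-\mu)(C_2(\mu,\nu))\ge T(\mu,\nu).
\end{equation}

\paragraph{A segment along which ties are tempting.}
At a tie, $\nu(C_1(\nu,\nu))=\half$ almost surely. For $\alpha,\beta$ in a
countable dense subset of $\F$ and an integer $n\ge1$, let
\[
B(\alpha,\beta,n)=\Big\{\nu\in\F:\
\E\big((\alpha-\beta)(C_1(\nu,\nu))\big)_+\ge1/n\Big\}.
\]
These sets cover $\F$. Indeed, if $\nu$ were in none of them, then almost
surely all members of the dense subset would agree on $C_1(\nu,\nu)$. All
of $\F$ would then give this set measure $\half$, and (1) would hold.

By Baire's theorem, some $B=B(\alpha,\beta,n)$ is dense in a ball of $\F$,
with center $\nu_0$ say. For small $h>0$ this ball contains the segment
\[
\mu_s=(1-h)\nu_0+h\big((1-s)\beta+s\alpha\big),\qquad0\le s\le1.
\]
Let $a=h(\alpha-\beta)$, so that $\mu_s-\mu_t=(s-t)a$. For each $s$ fix a
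sequence $\mu_s^N\in B$ converging to $\mu_s$. Define
\[
c=\inf_{0\le t<s\le1}\ \liminf_{N\to\infty}\
\frac{T(\mu_s^N,\mu_t^N)}{s-t}.
\]
By \eqref{eq:budget}, $c$ is finite. Below, $o(1)$ refers to $N\to\infty$.
The first inequality in \eqref{eq:ic}, with $\mu'=\nu=\mu_t^N\in B$, gives
\[
T(\mu_s^N,\mu_t^N)\ge U_1(\mu_s^N,\mu_t^N)
\ge(s-t)\,\E\big(a(C_1(\mu_t^N,\mu_t^N))\big)_+-o(1).
\]
Therefore $c\ge h/n>0$.

\paragraph{Each player must get the whole surplus.}
Fix $t<s$ and an integer $M\ge2$, and let $r_j=t+j(s-t)/M$. For
$1\le j\le M-1$, \eqref{eq:budget} and the definition of $c$ give
\[
\E\,a\big(C_1(\mu_{r_j}^N,\mu_t^N)\big)\ge c-o(1),\qquad
-\E\,a\big(C_2(\mu_s^N,\mu_{r_j}^N)\big)\ge c-o(1).
\]
By \eqref{eq:ic} and its analogue for player $2$,
\begin{align*}
U_1(\mu_{r_{j+1}}^N,\mu_t^N)-U_1(\mu_{r_j}^N,\mu_t^N)&\ge c(s-t)/M-o(1),\\
U_2(\mu_s^N,\mu_{r_{j-1}}^N)-U_2(\mu_s^N,\mu_{r_j}^N)&\ge c(s-t)/M-o(1).
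\end{align*}
Summing over $j$ and using $U_i\ge0$, we get
\[
T(\mu_s^N,\mu_t^N)\ge2(1-1/M)\,c\,(s-t)-o(1).
\]
As $M$, $s$ and $t$ were arbitrary, $c\ge2c$. This contradicts
$0<c<\infty$.
\end{proof}

\begin{corollary}
Let $L>0$ and $k\ge2$, and let $\F$ be the class of probability densities
with Lipschitz constant at most $L$. A deterministic truthful fair
mechanism, allowed to discard cake, exists if and only if $k\ge3$.
\end{corollary}
\begin{proof}
The class is convex, and is compact by the Arzel\`a--Ascoli theorem. For
$k\ge3$ apply Theorem~\ref{thm:main}. For $k=2$, suppose that $A$ is worth
$\half$ to all of $\F$. The class contains $1$, and contains $1+ha$ for
every Lipschitz $a$ of mean zero and all small $h$. So ${\bf 1}_A-\half$
is orthogonal to every Lipschitz function, which is impossible. Now apply
Theorem~\ref{thm:two}.
\end{proof}

\appendix
\section{Existence of the function $H$}\label{app:H}
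\begin{proof}[Proof of Lemma~\ref{lem:H}]
By decreasing the $\eps_n$ we may assume that $\eps_{n+1}\le\eps_n/2$.
Identify the range $[0,1)$ with $\R/\mathbb Z$, and write
$\chi(s)=e^{2\pi is}$. For $0\le r<1$, the Poisson kernel
$\mathcal P_r(s)=\sum_{j\in\mathbb Z}r^{|j|}\chi(js)$ is a probability
density that lies between $(1-r)/(1+r)$ and $(1+r)/(1-r)$. Let
$r_n=1-2^{-n}$ and $\rho_n=r_n/r_{n+1}$, so that $1-\rho_n\le2^{-n}$. Let
$\xi_n:\R\to\R/\mathbb Z$ be a Borel function of period $1$ that carries
Lebesgue measure on $[0,1)$ to the density $\mathcal P_{\rho_n}$. Define
\[
H_0=0,\qquad H_{n+1}(t)=H_n(t)+\xi_n(M_nt),\qquad
K_n(t,s)=\mathcal P_{r_n}(s-H_n(t)),
\]
where the positive integers $M_n$ are chosen inductively below. The $K_n$
satisfy the required bounds.

For $\mu\in\F$ with density $f$, let $\phi_n(s)=\mu(K_n(\cdot,s))$. The
$j$th Fourier coefficient of $\phi_{n+1}$ is
\[
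r_{n+1}^{|j|}\int_0^1f(t)\,\chi(-jH_n(t))\,\chi(-j\xi_n(M_nt))\,dt .
\]
We use Fej\'er's lemma: if $g$ is bounded and measurable with period $1$,
and $F\in L^1[0,1)$, then
$\int_0^1F(t)g(Mt)\,dt\to\int_0^1F\int_0^1g$ as $M\to\infty$. This is
clear for step functions $F$. It extends to all $F$, uniformly on compact
subsets of $L^1$, because the functionals are uniformly bounded.

Hence, as $M_n\to\infty$, the coefficient above converges uniformly over
$\F$ to $(r_{n+1}\rho_n)^{|j|}\int f\,\chi(-jH_n)$. This is the $j$th
coefficient of $\phi_n$. Both coefficients are bounded by $r_{n+1}^{|j|}$,
which is summable in $j$. So we can choose $M_n$ such that
$\sup|\phi_{n+1}-\phi_n|\le\eps_n/2$ for all $\mu\in\F$. Then $\phi_n$
converges uniformly to a function $\phi_\mu$, and
$\sup|\phi_\mu-\phi_n|\le\eps_n$.

Finally,
\[
\int_0^1|\chi(H_{n+1}(t))-\chi(H_n(t))|^2\,dt=2(1-\rho_n)\le2^{1-n}.
\]
So $H_n$ converges almost everywhere to a Borel function $H$. The $j$th
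coefficient of $\phi_\mu$ is
$\lim_nr_n^{|j|}\mu(\chi(-jH_n))=\mu(\chi(-jH))$. Therefore $\phi_\mu$ is
the density of $H$ under $\mu$.
\end{proof}

\section{Choice of the block lengths}\label{app:blocks}
\begin{proof}[Proof of Lemma~\ref{lem:blocks}(b)]
Fix $m$, and let $\mathcal Y_m$ be the set of all shares $x_i(\bnu,q)$
with $d(\bnu)\in[2^{-m-1},2^{-m}]$. The parameters $(i,\bnu,q)$ range over
a compact set, and the share depends on them continuously in the supremum
norm. So $\mathcal Y_m$ is compact in that norm. It does not depend on the
choice of blocks.

Let $f$ be a density in $\F$, let $x\in\mathcal Y_m$, and let $\bar f$ and
$\bar x$ be their averages over $m$-cells. Let $Z$ be the union of the
blocks of a stage $(m,r)$, and let $S$ be as in the statement. Each block
lies in one $m$-cell, and $Z$ fills a fraction $\kappa\ge\half$ of each
$m$-cell. Thus
\[
\int_S\bar f=\kappa^{-1}\int_Z\bar fx,\qquad
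\kappa^{-1}\int_Z\bar f\bar x=\int\bar f\bar x=\int\bar fx .
\]
It follows that
\[
\Big|\int_Sf-\int fx\Big|\le(1+\|x\|_\infty)\|f-\bar f\|_1
+2\int\bar f\,|x-\bar x| .
\]
As $N_m\to\infty$ we have $\bar f\to f$ and $\bar x\to x$ in $L^1$, with
$|\bar x|\le\|x\|_\infty$. So the right side tends to zero for each $f$
and $x$. It is Lipschitz in $(f,x)$ on the compact set
$\F\times\mathcal Y_m$, with a constant independent of $N_m$, and so the
convergence is uniform. Choose the $N_m$ in turn, subject to the
divisibility condition, so that the right side is at most
$\delta(2^{-m-1})^{30}$. This is at most $\delta(d(\bnu))^{30}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCHTW} X.~Bei, N.~Chen, G.~Huzhang, B.~Tao, and J.~Wu. Cake
cutting: envy and truth. In \emph{IJCAI}, 2017.

\bibitem{BHS} X.~Bei, G.~Huzhang, and W.~Suksompong. Truthful fair
division without free disposal. In \emph{IJCAI}, 2018.

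\bibitem{BM} S.~Br\^anzei and P.~B. Miltersen. A dictatorship theorem for
cake cutting. In \emph{IJCAI}, 2015.

\bibitem{BST} X.~Bu, J.~Song, and B.~Tao. On existence of truthful fair
cake cutting mechanisms. \emph{Artificial Intelligence}, 319, 2023.
arXiv:2104.07387.

\bibitem{CLPP} Y.~Chen, J.~K. Lai, D.~C. Parkes, and A.~D. Procaccia.
Truth, justice, and cake cutting. \emph{Games and Economic Behavior},
77:284--297, 2013.

\bibitem{CHLS} Y.-C. Chen, W.~He, J.~Li, and Y.~Sun. Equivalence of
stochastic and deterministic mechanisms. \emph{Econometrica}, 87, 2019.

\bibitem{DS} L.~E. Dubins and E.~H. Spanier. How to cut a cake fairly.
\emph{American Mathematical Monthly}, 68:1--17, 1961.

\bibitem{FWVP} R.~Freeman, J.~Witkowski, J.~W. Vaughan, and D.~M. Pennock.
An equivalence between fair division and wagering mechanisms.
\emph{Management Science}, 70, 2024.

\bibitem{HR} K.~M. Hagerty and W.~P. Rogerson. Robust trading mechanisms.
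\emph{Journal of Economic Theory}, 42:94--107, 1987.

\bibitem{Ianovski} E.~Ianovski. Cake cutting mechanisms. arXiv:1203.0100,
2012.

\bibitem{McAfee} R.~P. McAfee. A dominant strategy double auction.
\emph{Journal of Economic Theory}, 56:434--450, 1992.

\bibitem{ML} V.~Menon and K.~Larson. Deterministic, strategyproof, and
fair cake cutting. In \emph{IJCAI}, 2017. arXiv:1705.06306.

\bibitem{MT} E.~Mossel and O.~Tamuz. Truthful fair division. In
\emph{SAGT}, 2010. arXiv:1003.5480.

\bibitem{Myerson} R.~B. Myerson. Optimal auction design.
\emph{Mathematics of Operations Research}, 6:58--73, 1981.

\bibitem{MS} R.~B. Myerson and M.~A. Satterthwaite. Efficient mechanisms
for bilateral trading. \emph{Journal of Economic Theory}, 29:265--281,
1983.

\bibitem{Neyman} J.~Neyman. Un th\'eor\`eme d'existence. \emph{C. R. Acad.
Sci. Paris}, 222:843--845, 1946.

\bibitem{NST} K.~Nissim, R.~Smorodinsky, and M.~Tennenholtz. Approximately
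optimal mechanism design via differential privacy. In \emph{ITCS}, 2012.

\bibitem{Steinhaus} H.~Steinhaus. The problem of fair division.
\emph{Econometrica}, 16:101--104, 1948.
\end{thebibliography}
\end{document}
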